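\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ray}{\operatorname{ray}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
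\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Beam control by static vacuum magnetic fields]{Beam control by static vacuum magnetic fields: the closure of the attainable flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which motions of a beam of non-interacting relativistic particles can be produced, up to an arbitrarily small loss, by a static magnetic field without divergence and curl. The weak limits of the corresponding flows are exactly the stationary processes in phase space that preserve Liouville measure and energy and satisfy the relation between velocity and momentum. The width, angular spread and energy spread of the beam need not be small. It follows that the value of the associated Dirichlet boundary control problem tends to the value of a linear program as the Tikhonov parameter vanishes. It also follows that every flux and energy preserving map within a compact set of forward rays is approximated in measure by a beam line whose length does not depend on the accuracy. For the mean field Maxwell--Newton--Lorentz system of rigid charges, we show that vacuum fields imitate every smooth static force that does no work and is divergence free in the momentum, provided that the target beam avoids the wall. No bound is imposed on the field strength. The exceptional particles are unavoidable: a smooth force whose flow is a uniform limit of vacuum flows is itself a vacuum force.
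\end{abstract}

\maketitle

\textbf{Key words.} Beam control, Dirichlet control, Abraham model, relaxation, generalized flows, Runge approximation.

\textbf{AMS subject classification.} 49J45, 93B05, 78A35, 35Q83, 31B05

\section{Introduction}

This paper asks what a static magnet can do to a beam of charged particles. Inside a vacuum chamber the field is the gradient of a harmonic function $\eta$. Meyer, Schnepp and Thoma \cite{MST} took the boundary values of $\eta$ as the control in the Maxwell--Newton--Lorentz equations, in order to bring a beam onto a given track or to a given final position. They proved existence of optimal controls and necessary optimality conditions for a single particle, and noted the extension to finitely many. Results of this kind do not say which targets are within reach. For a continuum of particles one might expect very few. The control is one function of two variables, it depends neither on time nor on momentum, and it has to serve a six-dimensional family of trajectories at once. Moreover the field is analytic and the motion is Hamiltonian.

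We show that, if an arbitrarily small fraction of the particles may be lost, neither Laplace's equation nor the symplectic structure restricts the motion. For non-interacting particles only four conditions remain: the dynamics is stationary, it preserves phase space volume, it preserves the energy of each particle, and each particle moves with the velocity that belongs to its momentum. Every process with these properties, deterministic or random, is a weak limit of flows in static vacuum fields, and there are no other limits (Theorem~\ref{thm:main}). This gives an exact linear relaxation of the beam version of the control problem in \cite{MST} (Corollary~\ref{cor:lp}). It also shows that Liouville's theorem and conservation of energy are the only obstructions to the approximate realization of a transfer map of a bounded forward beam (Corollary~\ref{cor:transfer}). When the electromagnetic field of a beam of rigid charges is included, we do not determine the whole closure. In that case we prove that every smooth static force which does no work and preserves volume can be imitated, as long as the target beam stays away from the wall (Theorem~\ref{thm:force}). This includes the force of an arbitrary smooth field $b$, even if $\curl b\ne0$ and $\dive b\neq 0$. All results are qualitative. The fields that we construct are strong and finely structured, and we give no bound on their cost.

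We next relate these results to earlier work. Charged particle optics describes magnets by symplectic transfer maps, usually expanded about a reference orbit \cite{Dragt}. There Laplace's equation is a real constraint, as in Scherzer's theorem on round lenses \cite{Scherzer}. Gromov's theorem \cite{Gromov} restricts all lossless symplectic transport, whereas Katok \cite{Katok} observed that such restrictions disappear, for arbitrary Hamiltonians, when sets of small measure are neglected. Optimal control of a plasma by magnetic fields is studied in \cite{Knopf}, and controllability of the Vlasov--Maxwell system by localized particle sources in \cite{GH}. Closest to our question is the work of Kazandjian, Pozzoli and Sigalotti \cite{KPS}, who prove approximate controllability of mechanical Liouville equations by time-dependent potentials. It belongs to the control theory of diffeomorphism groups; see \cite{AC,AK}. For static potentials, some necessary conditions are recorded in \cite{BCV}. We know of no earlier description of the closure of the flows generated by static fields that satisfy the vacuum equations. Our limit objects are a stationary kinetic version of the generalized flows of Brenier \cite{Brenier}, and Theorem~\ref{thm:main} is analogous to Shnirelman's approximation theorem \cite{Shnirelman}. That microscopic mirrors can imitate prescribed reflection laws is known from \cite{ABS,Plakhov}.

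The proof has three parts. First we drop Laplace's equation and show that a thin periodic potential acts as a screen which deflects the particles by an essentially arbitrary flux preserving law, separately for each energy. We use the Lie saturation method of \cite{JK}. As in \cite{KPS,AK}, the drift has to be reversed, and here this is achieved by the rotation of the momentum at a jump of the potential. Then we restore Laplace's equation by Runge approximation outside thin tubes, which few particles meet. Finally we arrange finitely many screens so that fine details of the momentum serve each particle as a memory of the path it has to follow.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:results} states the results. Periodic potentials are analyzed in Section~\ref{sec:plate}, and the passage from screens to vacuum fields is made in Section~\ref{sec:screens}. Section~\ref{sec:force} treats prescribed forces and the self-consistent system. The main theorem is proved in Section~\ref{sec:packing} and its corollaries in Section~\ref{sec:cor}. Two short proofs are deferred to the appendices.

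\section{The physical model}\label{sec:model}

We normalize the speed of light, the charge, the rest mass and the constants of the vacuum to one. A particle with momentum $p$ has velocity $v(p)=p/\sqrt{1+|p|^2}$. The map $v$ is $1$-Lipschitz, and $|v|<1$. In the static field $\nabla\eta$ the state $z=(r,p)\in\R^6$ obeys
\begin{equation}\label{eq:lorentz}
\dot r=v(p),\qquad \dot p=v(p)\times\nabla\eta(r).
\end{equation}
As in \cite{MST}, the chamber is a bounded domain $\Omega$ with boundary $\Gamma$, the control is a function $u\in L^2(\Gamma)$, and $\eta$ is the very weak solution of
\begin{equation}\label{eq:poisson}
\Delta\eta=0\ \text{ in }\Omega,\qquad \eta=u\ \text{ on }\Gamma .
\end{equation}
All controls that we construct are traces of harmonic polynomials. For these, \eqref{eq:lorentz} makes sense in the whole space.

A beam is given by an initial probability density $f_0$ on $\R^6$. To include its own field we use the rigid charges of the Abraham model \cite{Spohn,MST} in mean field form, cf.\ \cite{Golse}. Let $\varphi$ be the charge profile, and write $\Phi_t(z)=(r(t,z),p(t,z))$ for the trajectory starting at $z$. Under an external force $F$ the equations are
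\begin{equation}\label{eq:mnl}
\begin{gathered}
\partial_tE-\curl B=-j,\quad \partial_tB+\curl E=0\ \text{ in }\Omega,\qquad E\times n=0\ \text{ on }\Gamma,\\
j(x,t)=\int\varphi(x-r(t,z))\,v(p(t,z))\,f_0(z)\,dz,\\
\dot r=v(p),\qquad\dot p=F(r,p)+K(t,r,p),\\
K(t,r,p)=\int_\Omega\varphi(x-r)\,\big[E(x,t)+v(p)\times B(x,t)\big]\,dx,
\end{gathered}
\end{equation}
with initial fields $E_0,B_0$. Maxwell's equations are solved in the mild sense, by the unitary group on $L^2(\Omega;\R^6)$ as in \cite[Section 3]{MST}. The force of the magnet is
\[
F_u(r,p)=v(p)\times\int_\Omega\varphi(x-r)\nabla\eta(x)\,dx .
\]
For radial $\varphi$ of integral one, the mean value property gives
\begin{equation}\label{eq:meanvalue}
F_u(r,p)=v(p)\times\nabla\eta(r)\qquad\text{whenever } r+\supp\varphi\subset\Omega .
\end{equation}
So an extended charge responds to the fine structure of a vacuum field exactly as a point charge does.

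\section{The control problem and the main results}\label{sec:results}

\subsection{Assumptions and notation}

\begin{assumption}
The domain $\Omega\subset\R^3$ is bounded and Lipschitz, and \eqref{eq:poisson} is uniquely solvable in the very weak sense, see \cite[Section 3]{MST}. The profile $\varphi\in C^2(\R^3)$ is radial and nonnegative, has integral one, and vanishes for $|x|\ge R$. The aperture $\tilde\Omega\subset\Omega$ is open with $\dist(\tilde\Omega,\Gamma)>R$. The density $f_0\in L^1(\R^6)$ has compact support in $\tilde\Omega\times\R^3$, and $E_0,B_0\in L^2(\Omega;\R^3)$.
\end{assumption}

A force $F\in C^\infty(\R^6;\R^3)$ is called \emph{gyroscopic} if $p\cdot F=0$ and $\dive_pF=0$. An example is $v(p)\times b(r)$ with any smooth vector field $b$. Given $T,\Lambda>0$, let $\KK_\Lambda$ be the set of continuous $K:[0,T]\times\R^6\to\R^3$ that are $C^1$ in $z$ and satisfy $|K|\le\Lambda$, $|D_zK|\le\Lambda$ and $\dive_pK=0$. We denote by $\Phi^{F,K}_t$ the flow of $\dot r=v(p)$, $\dot p=F+K$. We write $\Phi^{\eta,K}_t$ if $F=v\times\nabla\eta$, and we omit $K$ if it vanishes. These flows preserve Lebesgue measure $|\cdot|$. Trajectories that start in a compact set remain up to time $T$ in a bounded set which does not depend on $F$ or on $K\in\KK_\Lambda$. For compact $Z\subset\R^6$ put
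\[
d_{Z,T}(\Phi,\Phi')=\sup_{0\le t\le T}\int_Z\min\{1,|\Phi_t(z)-\Phi'_t(z)|\}\,dz .
\]
We often use the following consequence of Fubini's theorem and conservation of volume. If every trajectory starting in $A$ spends at least the time $\delta$ in $U\subset\R^6$ during $[0,T]$, then
\begin{equation}\label{eq:residence}
|A|\le T|U|/\delta .
\end{equation}

In \eqref{eq:mnl} we have $\|j(t)\|_{L^2}\le\|\varphi\|_{L^2}$. Hence the self-force $K$ lies in $\KK_\Lambda$, with $\Lambda$ independent of the motion of the particles. By Duhamel's formula, the fields and self-forces generated by two motions $\Phi,\Phi'$ satisfy
\begin{equation}\label{eq:dobrushin}
\|(K-K')(t)\|_\infty+\|(E-E',B-B')(t)\|_{L^2}\le C\int_0^t\!\!\int\min\{1,|\Phi_s-\Phi'_s|\}f_0\,dz\,ds .
\end{equation}
The usual contraction argument \cite{Dobrushin,MST} now gives a unique solution of \eqref{eq:mnl} for gyroscopic $F$, and for $F=F_u$ if $\eta$ is a polynomial.

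\subsection{Generalized flows and statement of the results}

By a \emph{process} we mean a jointly measurable family $\zeta_t=(r_t,p_t):W\to\R^6$, $t\ge0$, on a $\sigma$-finite measure space $(W,Q)$.

\begin{definition}
A process is a \emph{partial generalized flow} if it has the following properties.
\begin{itemize}
\item[(G1)] The law of $(\zeta_{t+t_0},\dots,\zeta_{t+t_m})$ under $Q$ does not depend on $t\ge0$, for all $t_0,\dots,t_m\geq0$.
\item[(G2)] $Q(\zeta_0\in A)\le|A|$ for all Borel sets $A\subset\R^6$.
\item[(G3)] For each $t$, almost everywhere, $|p_t|=|p_0|$ and $r_t=r_0+\int_0^tv(p_s)\,ds$.
\end{itemize}
It is a \emph{generalized flow} if equality holds in (G2).
\end{definition}

We always take the version of $r_t$ given by the integral in (G3). The flow of a gyroscopic force is a generalized flow, with $W=\R^6$ and Lebesgue measure as $Q$. So is the random motion in which the direction of $p$ performs a Brownian motion on the sphere. No Markov property is required.

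We say that flows $\Phi^k$ \emph{converge weakly} to a process $\zeta$ if
\begin{equation}\label{eq:weak}
\int f(z)\,\Psi(\Phi^k_{t_0}z,\dots,\Phi^k_{t_m}z)\,dz\ \longrightarrow\ \int f(\zeta_0)\,\Psi(\zeta_{t_0},\dots,\zeta_{t_m})\,dQ
\end{equation}
for all $0=t_0\le\dots\le t_m$, all $0\le f\in L^1(\R^6)$ and all bounded continuous $\Psi\ge0$. Thus one sequence of fields has to serve all beams and all times.

\begin{theorem}[Closure of the vacuum flows]\label{thm:main}
A process is the weak limit of flows $\Phi^{\eta_k}$ with harmonic polynomials $\eta_k$ if and only if it is a generalized flow.
\end{theorem}

If $\zeta_t=\Phi_t$ is a measurable volume preserving flow on $\R^6$ satisfying (G3), then $\Phi^{\eta_k}_t\to\Phi_t$ locally in measure for each $t$. Indeed, for $g\in C_c(\R^6)$ the functions $g\circ\Phi_t^{\eta_k}$ converge weakly in $L^2$ to $g\circ\Phi_t$ and have the same norm.

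We turn to the control problem for a beam without self-interaction. Let $J_1,J_2\in C(\R^3)$ and $J_{\rm loss}\ge T\sup_{\tilde\Omega}J_1+\sup_{\tilde\Omega}J_2$. The cost of a path $r$ is
\[
\JJ(r)=\int_0^TJ_1(r(t))\,dt+J_2(r(T))\quad\text{if } r([0,T])\subset\tilde\Omega ,
\]
and $\JJ(r)=J_{\rm loss}$ otherwise. Consider the problems
\begin{gather}
\text{minimize }\int\JJ(r(\cdot,z))f_0(z)\,dz+\frac\alpha2\|u\|^2_{L^2(\Gamma)}\ \text{ subject to \eqref{eq:lorentz}, \eqref{eq:poisson}},\tag{P$_\alpha$}\label{eq:P}\\
\text{minimize }\int\JJ(r_{\cdot})\,f_0(\zeta_0)\,dQ\ \text{ among all generalized flows.}\tag{LP}\label{eq:LP}
\end{gather}
The second is a linear program for the law of the process.

\begin{corollary}[Exact relaxation]\label{cor:lp}
$\lim_{\alpha\searrow0}\inf\eqref{eq:P}=\inf\eqref{eq:LP}$.
\end{corollary}

Next we consider transfer maps, again without self-interaction. A \emph{ray} is a pair $(y,p)\in\R^2\times\{p_3>0\}$, and the flux measure on rays is $\mathfrak m=v_3(p)\,dy\,dp$. For $z=(x,p)$ with $p_3>0$, let $\ray_c(z)=(y,p)$, where $(y,c)$ is the point at which the line $x+\R p$ meets the plane $x_3=c$.

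\begin{corollary}[Transfer maps]\label{cor:transfer}
For every compact set $A_0$ of rays there are $L,T>0$ with the following property. Let $A\subset A_0$ and $\sigma:A\to A_0$ be Borel, let $\sigma$ preserve $|p|$, and let $\mathfrak m(\sigma^{-1}(A'))\le\mathfrak m(A')$ for all Borel $A'$. Put $Z_A=\{z:-1<x_3<0,\ p_3>0,\ \ray_0z\in A\}$. Then there are harmonic polynomials $\eta_k$ such that, for $z\in Z_A$ outside a set whose measure tends to zero, $\Phi^{\eta_k}_Tz$ lies in $\{x_3>2L,\ p_3>0\}$, and
\[
\ray_{2L}(\Phi_T^{\eta_k}z)\to\sigma(\ray_0z)\quad\text{in measure on }Z_A .
\]
\end{corollary}

The map $\sigma$ need be neither continuous nor symplectic. For smooth forces the approximation persists in the presence of the self-field.

\begin{theorem}[Prescribed forces]\label{thm:force}
Let $F$ be gyroscopic and $T>0$.
\begin{itemize}
\item[(a)] For every compact $Z\subset\R^6$ and all $\Lambda,\eps>0$ there is a harmonic polynomial $\eta$ with $d_{Z,T}(\Phi^{\eta,K},\Phi^{F,K})<\eps$ for all $K\in\KK_\Lambda$.
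\item[(b)] Let $(\Phi,E,B)$ solve \eqref{eq:mnl} with the force $F$, and assume that $r(t,z)\in\tilde\Omega$ for all $z\in\supp f_0$ and $t\le T$. Then there are controls $u_k$ such that the solutions of \eqref{eq:mnl} with the forces $F_{u_k}$ satisfy
\[
\sup_{t\le T}\Big(\int\min\{1,|\Phi^k_t-\Phi_t|\}f_0\,dz+\|(E_k-E,B_k-B)(t)\|_{L^2}\Big)\to0 .
\]
The fraction of the beam that leaves $\tilde\Omega$ during $[0,T]$ tends to zero.
\end{itemize}
\end{theorem}

Convergence in measure cannot be improved to uniform convergence. The following is proved in Appendix~\ref{app:rigid}.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $U,U'\subset\R^3$ be open and nonempty, $F$ gyroscopic, $T>0$, and $\eta_k$ harmonic polynomials. If $\Phi^{\eta_k}_t\to\Phi^F_t$ uniformly on $[0,T]\times U\times U'$, then $F=v\times b$ on $U\times U'$ for a field $b$ with $\dive b=0$ and $\curl b=0$ in $U$.
\end{proposition}

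\section{Analysis of a periodic potential}\label{sec:plate}

In this section the potentials are smooth but not harmonic. For a unit vector $n$ let
\[
\PP_n=\{p: p\cdot n\ne0,\ p\times n\ne0\},\qquad X_H=\frac{p\times\nabla H(p)}{p\cdot n}.
\]
Let $\GG_n$ be the group of diffeomorphisms of $\R^3$ generated by the flows of $X_H$ with $H\in C_c^\infty(\PP_n)$. We call its elements \emph{laws}. The aim is to realize every law by a periodic potential.

We may take $n=e_3$. Put $s=p_3$ and $\PP=\{s\ne0\}$. On each of the two components of $\PP$ we use the coordinates $(p_1,p_2,|p|)$, and $\partial_1,\partial_2$ denote derivatives at fixed $|p|$. Then
\[
X_H=-\partial_2H\,\partial_1+\partial_1H\,\partial_2,\qquad |v_3|\,dp=|v|\,dp_1\,dp_2\,d|p| .
\]
Thus a law preserves $|p|$, the sign of $p\cdot n$ and the flux measure $|v\cdot n|\,dp$. Also $[X_G,X_H]=X_{\{G,H\}}$ with $\{G,H\}=\partial_1G\,\partial_2H-\partial_2G\,\partial_1H$.

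Write $x=(y,x_3)$ and $\T^2=\R^2/2\pi\mathbb Z^2$. A \emph{plate} is a function $\eta\in C^\infty(\T^2\times\R)$ that vanishes outside a slab $0<x_3<\ell$. The length $\ell$ is arbitrary. With $x_3$ as independent variable, \eqref{eq:lorentz} becomes the equation on $\MM=\T^2\times\PP$ with vector field
\begin{equation}\label{eq:zode}
D+\partial_{x_3}\eta\;S+Y_{\eta(\cdot,x_3)},
\end{equation}
where
\[
D=\frac{p_1\partial_{y_1}+p_2\partial_{y_2}}s,\qquad S=\frac{p_2\partial_1-p_1\partial_2}s,\qquad Y_f=f_{y_1}\partial_2-f_{y_2}\partial_1 .
\]
The \emph{transfer map} of the plate is the solution map of \eqref{eq:zode} from $x_3=0$ to $x_3=\ell$. It is a diffeomorphism between open subsets of $\MM$.

Call a map between open subsets of $\MM$ \emph{attainable} if it is a uniform limit of transfer maps on each compact subset of its domain. Since plates can be stacked, compositions of attainable maps are attainable. Let $\LL$ be the set of smooth vector fields $V$ on $\MM$ whose local flow $e^{tV}$ is attainable for all $t\ge0$. We use the $C^\infty$ topology of convergence on compact sets. The set $\LL$ is closed, and the formulas
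\begin{align*}
e^{t(V+V')}&=\lim_k\,(e^{tV/k}\circ e^{tV'/k})^k,\\
e^{t[V,V']}&=\lim_k\,(e^{-hV'}\circ e^{-hV}\circ e^{hV'}\circ e^{hV})^k,\qquad h=\sqrt{t/k},
\end{align*}
hold uniformly on compact subsets of the domain of the left-hand side. Hence $\LL$ is a closed convex cone and $\LL\cap(-\LL)$ is a closed Lie algebra, cf.\ \cite{JK}.

For $f\in C^\infty(\T^2)$ the field $fS$ is complete. In terms of $w=p_1+ip_2$, its time one map $e^{fS}$ is the rotation $w\mapsto e^{-if(y)/s}w$. Define the pullbacks
\[
V_f=(e^{fS})^*(D+Y_f),
\]
and let $\mathfrak g$ be the closed Lie algebra generated by all $V_f$. Its elements preserve $|p|$ and are divergence free with respect to $dy\,dp_1\,dp_2$, because this is true of $D$, $Y_f$ and $fS$.

\begin{lemma}\label{lem:sym}
We have $\mathfrak g\subset\LL$ and $[S,\mathfrak g]\subset\mathfrak g$.
\end{lemma}

\begin{proof}
Consider the plate $f(y)\chi(x_3)$, where $\chi$ rises from $0$ to $1$ over the length $h$, equals $1$ over the length $t$, and returns to $0$ over the length $h$. After rescaling $x_3$ by $h$, the field \eqref{eq:zode} on the two ramps is a scalar multiple of $fS$ up to $O(h)$. As $h\to0$ the transfer map therefore tends to $e^{-fS}\circ e^{t(D+Y_f)}\circ e^{fS}=e^{tV_f}$. Hence $V_f\in\LL$.

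Identify $y$ and $\nabla f$ with complex numbers. The field $D+Y_f$ reads $y'=w/s$, $w'=i\nabla f$. So $V_f$ is given by
\begin{gather*}
y'=e^{-if/s}w/s,\qquad s'=-\re\big(i\,e^{if/s}\,\bar w\,\nabla f\big)/s,\\
w'=i\,e^{if/s}\nabla f+iw\,\big(\re(\overline{\nabla f}\,y')/s-fs'/s^2\big).
\end{gather*}
Each term contains exactly one factor $e^{\pm if/s}$. For constants $c\in\R$ it follows that
\[
V_{f+c}=\re\big[e^{ic/s}(U_0+cU_1)\big]
\]
with complex vector fields $U_0,U_1$ that do not depend on $c$. Since
\[
\int_\R e^{ic/s}e^{-c^2/\lambda^2}dc=\sqrt\pi\,\lambda\, e^{-\lambda^2/(4s^2)},
\]
and since the factor $c$ only produces a derivative with respect to $1/s$, we get $\int_\R V_{f+c}\,e^{-c^2/\lambda^2}dc\to0$ as $\lambda\to\infty$. For $\theta>0$ the part of this integral over $|c|>\theta$ belongs to the closed cone $\LL$. So does its limit, which is $-\int_{-\theta}^\theta V_{f+c}\,dc$. Dividing by $2\theta$ and letting $\theta\to0$ gives $-V_f\in\LL$. This proves $\mathfrak g\subset\LL$.

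Finally $(e^{cS})^*V_f=V_{f+c}$, so $(e^{cS})^*$ preserves $\mathfrak g$. Differentiation at $c=0$ gives the second assertion.
\end{proof}

Let $\mathfrak h$ be the set of $H\in C^\infty(\PP)$ such that $X_H+g(p)\cdot\partial_y\in\mathfrak g$ for some $g\in C^\infty(\PP;\R^2)$. Both $\mathfrak h$ and its closure $\bar{\mathfrak h}$ are Lie algebras under the Poisson bracket.

\begin{lemma}\label{lem:lie}
$C_c^\infty(\PP_{e_3})\subset\bar{\mathfrak h}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the first Fourier mode.} Let $\mathcal A$ be the vector space of real fields $A=A_1(p)\partial_1+A_2(p)\partial_2$ such that
\begin{equation}\label{eq:mode}
\hat A=e^{iy_1}\big(A+a(p)\cdot\partial_y\big)\in\mathfrak g+i\mathfrak g
\end{equation}
for some $a\in C^\infty(\PP;\mathbb C^2)$. As $\hat A$ is divergence free, $a_1=i\dive A$, where $\dive A=\partial_1A_1+\partial_2A_2$. For $A,A'\in\mathcal A$, the bracket of $\hat A$ with the complex conjugate of $\hat A'$ does not depend on $y$. Its momentum component is
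\[
[A,A']+(\dive A)A'-(\dive A')A=X_{A_1A_2'-A_2A_1'} .
\]
Taking the real part of the bracket, we obtain
\begin{equation}\label{eq:det}
A_1A'_2-A_2A'_1\in\mathfrak h\qquad\text{for all }A,A'\in\mathcal A .
\end{equation}

\emph{Step 2: elements of $\mathcal A$.} The algebra $\mathfrak g$ contains
\[
\frac d{d\theta}\Big|_{\theta=0}V_{\theta f}=Y_f+f\,[S,D]-(Df)\,S ,
\]
which is linear in $f$, and $[S,D]$ has no momentum component. The choice $f=-ie^{iy_1}$ shows that $A=\partial_2-(p_1/s)S$ lies in $\mathcal A$. By Lemma~\ref{lem:sym} so does $A'=[S,A]$. Using $Ss=0$ and $As=-p_2/s$, one finds the components
\[
A=\Big(-\frac{p_1p_2}{s^2},\ 1+\frac{p_1^2}{s^2}\Big),\qquad A'=\Big(-\frac1s-\frac{2p_2^2}{s^3},\ \frac{2p_1p_2}{s^3}\Big).
\]
Their determinant is
\[
H_0=A_1A_2'-A_2A_1'=\frac{|p|^2+p_2^2}{s^3},
\]
which has no zero in $\PP$.

The fields $\operatorname{ad}_S^kD$, $k=0,\dots,3$, belong to $\mathfrak g$ because $D=V_0$. They have the form $g(p)\cdot\partial_y$, and their $y_1$-components are
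\[
\xi(p)=(\xi_0,\xi_1,\xi_2,\xi_3)=\big(p_1/s,\ p_2/s^2,\ -p_1/s^3,\ -p_2/s^4\big).
\]
The bracket with $\operatorname{ad}_S^kD$ multiplies the momentum component of \eqref{eq:mode} by $i\xi_k$. Hence $\mathcal A$ is stable under multiplication by each $\xi_k$. By \eqref{eq:det}, $\Theta(\xi)H_0\in\mathfrak h$ for all polynomials $\Theta$. Therefore $\Theta(\xi)H_0\in\bar{\mathfrak h}$ for all $\Theta\in C^\infty(\R^4)$.

\emph{Step 3: odd Hamiltonians.} Let $\iota_1p=(-p_1,p_2,-p_3)$, and let $H\in C_c^\infty(\PP_{e_3})$ satisfy $H\circ\iota_1=-H$. Then $H/H_0$ is invariant under $\iota_1$. Define
\[
\Theta(\xi)=(H/H_0)(\varsigma\xi_0,\varsigma^2\xi_1,\varsigma),\qquad\varsigma=\Big(\frac{\xi_0^2+\xi_1^2}{\xi_2^2+\xi_3^2}\Big)^{1/4},
\]
on the open set where numerator and denominator are positive. This function has compact support there, so it extends smoothly by zero. For $\xi=\xi(p)$ with $p\in\PP_{e_3}$ we have $\varsigma=|s|$, and the argument of $H/H_0$ is $p$ or $\iota_1p$. Thus $H=\Theta(\xi)H_0\in\bar{\mathfrak h}$. A rotation by a right angle about $e_3$ gives the same conclusion for functions that are odd under $\iota_2p=(p_1,-p_2,-p_3)$.

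\emph{Step 4: localization.} Every point of $\PP_{e_3}$ has a neighborhood $U\subset\PP_{e_3}$ such that $U$, $\iota_1U$ and $\iota_2U$ are pairwise disjoint. For $G,G'\in C_c^\infty(U)$, Step 3 gives
\[
\{G,G'\}=\{G-G\circ\iota_1,\ G'-G'\circ\iota_2\}\in\bar{\mathfrak h}.
\]
Take $G'$ equal to $p_2$ or to $-p_1$ near $\supp G$, and use a partition of unity. We obtain $\partial_1G,\partial_2G\in\bar{\mathfrak h}$ for all $G\in C_c^\infty(\PP_{e_3})$. Now let $H\in C_c^\infty(\PP_{e_3})$. In the coordinates $(p_1,p_2,|p|)$ put
\[
G_i=p_i\int_0^1t\,H(tp_1,tp_2,|p|)\,dt,\qquad i=1,2 .
\]
Then $H=\partial_1G_1+\partial_2G_2$, and $G_i$ vanishes near the axis $p_1=p_2=0$. Multiplying $G_i$ by cutoff functions that exhaust $\PP$ shows $H\in\bar{\mathfrak h}$.
\end{proof}

\begin{proposition}\label{prop:plate}
Let $\sigma\in\GG_n$, let $P\subset\{p\cdot n\neq0\}$ be compact, and let $\theta>0$. There is a plate with normal $n$ such that every particle that enters it with a momentum $p\in P$, at any point and from either side, crosses it with $p\cdot n\ne0$ throughout and leaves with a momentum within $\theta$ of $\sigma(p)$.
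\end{proposition}

\begin{proof}
Let $n=e_3$. Particles with $p_3<0$ are moved by the inverse of the transfer map. Let $\sigma_0\in\GG_{e_3}$ equal $\sigma$ on $\{p_3>0\}$ and $\sigma^{-1}$ on $\{p_3<0\}$. Write $\sigma_0$ as a composition of time one maps of fields $X_H$, and approximate each $H$ by an element of $\mathfrak h$ according to Lemma~\ref{lem:lie}. By Lemma~\ref{lem:sym} we get an attainable local diffeomorphism $(y,p)\mapsto(y+g(p),\sigma_1(p))$ such that $\sigma_1^{\pm1}$ is defined near $P$ and is within $\theta/2$ of $\sigma_0^{\pm1}$ on $P$. Both maps $\sigma_1$ and $\sigma_0$ are injective, as are all transfer maps. If injective continuous maps converge locally uniformly to a diffeomorphism, then, by Brouwer's degree, their inverses are eventually defined and converge uniformly on each compact subset of its range. So a sufficiently close transfer map has the required property in both directions.
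\end{proof}

\section{From screens to vacuum fields}\label{sec:screens}

\begin{definition}
A \emph{screen system} $\Sc$ is a finite family of closed convex polygons $\Sigma_i\subset\R^3$ with unit normals $n_i$ and laws $\sigma_i\in\GG_{n_i}$. Two polygons may only meet at points that lie on edges of both. The flow $\Phi^{\Sc,K}$ follows $\dot r=v(p)$, $\dot p=K$ between the screens, and $p$ is replaced by $\sigma_i(p)$ at each crossing of $\Sigma_i$.
\end{definition}

Since laws preserve the flux, $\Phi_t^{\Sc,K}$ is injective and volume preserving wherever it is defined. In this section $\Sc$, $Z$, $T$, $\Lambda$ are fixed, and all estimates are uniform in $K\in\KK_\Lambda$.

\begin{lemma}\label{lem:thick}
The flow $\Phi^{\Sc,K}$ is defined almost everywhere. For each $\eps>0$ there is $\eta\in C_c^\infty(\R^3)$ with $d_{Z,T}(\Phi^{\eta,K},\Phi^{\Sc,K})<\eps$ for all $K\in\KK_\Lambda$.
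\end{lemma}

\begin{proof}
Let $\NN_\delta$ be the set of $(x,p)$ such that either $x$ is within $\delta$ of an edge, or, for some $i$, $\dist(x,\Sigma_i)\le\delta$ and $|p\cdot n_i|\le\delta$. The part of $\NN_\delta$ in a fixed bounded set has volume $O(\delta^2)$. As long as a trajectory avoids $\NN_\delta$, its crossings are transversal and are separated by a time $c(\delta)>0$. So it is well defined until it first meets $\NN_\delta$, say at time $t^*$.

For small $\delta$ the trajectory lies in $\NN_{C\delta}$ during $[t^*-\delta,t^*]\cap[0,T]$. This is clear if it is within $O(\delta)$ of an edge. Otherwise it is close to only one screen $\Sigma_i$ during this interval. As $\sigma_i$ is the identity near $\{p\cdot n_i=0\}$, we then have $|p\cdot n_i|\le(1+\Lambda)\delta$ throughout. By \eqref{eq:residence}, the points of $Z$ whose trajectories meet $\NN_\delta$ form a set of measure $O(\delta)$. This proves the first assertion.

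Fix $t\le T$ and a small $\delta$. We discard these points, and also those whose position at time $0$ or $t$ is within $\delta$ of a screen. The discarded measure is $O(\delta)$, uniformly in $t$. The remaining trajectories have at most $1+T/c(\delta)$ crossings, all at distance more than $\delta$ from the edges and with $|p\cdot n_i|>\delta$. For each screen choose a plate $\eta_i$ by Proposition~\ref{prop:plate}, with accuracy $\theta$ on the reachable momenta with $|p\cdot n_i|\ge\delta/2$. Put
\[
\eta(x)=\sum_i\psi_i(x)\,\eta_i\big((x-x_i)/h\big),\qquad x_i\in\Sigma_i .
\]
Here $\psi_i$ is constant along $n_i$. Its restriction to the plane of $\Sigma_i$ is supported in the interior of $\Sigma_i$, and it equals one at the points of $\Sigma_i$ at distance at least $\delta/2$ from its edges. For small $h$ the summands have disjoint supports.

In the variables $(x-x_i)/h$ and $t/h$, the motion in the $i$-th layer is the motion in the plate $\eta_i$ with the additional force $hK$. The trajectories in Proposition~\ref{prop:plate} form a compact family of transversal crossings. So for small $h$ a particle crosses the layer in time $O(h)$, and its momentum is changed by $\sigma_i$ up to an error $\theta+O(h)$. Between the layers both flows solve the same equation. Induction over the crossings gives
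\[
|\Phi_t^{\eta,K}z-\Phi_t^{\Sc,K}z|\le C(\delta)\,\theta+C(\delta,\theta)\,h
\]
for the remaining points, once $\theta$ and $h$ are small. Choose first $\delta$, then $\theta$, then $h$.
\end{proof}

We use Walsh's theorem \cite{Walsh}, \cite[Section 2.6]{AG}: if a compact set in $\R^3$ has connected complement, then every function that is harmonic near this set is a uniform limit on it of harmonic polynomials.

\begin{lemma}\label{lem:runge}
For $\eta\in C_c^\infty(\R^3)$ and $\eps>0$ there is a harmonic polynomial $\tilde\eta$ with $d_{Z,T}(\Phi^{\tilde\eta,K},\Phi^{\eta,K})<\eps$ for all $K\in\KK_\Lambda$.
\end{lemma}

\begin{proof}
Let $\mathbb B$ be a closed ball that contains all positions reachable from $Z$ up to time $T$, with a margin of $1$. With $G(x)=1/(4\pi|x|)$ we have $\eta=G*(-\Delta\eta)$. The map $a\mapsto\nabla G(\cdot-a)$ is continuous into $L^1(\mathbb B)$. So for $\theta>0$ there is a Riemann sum $\eta_1=\sum_jc_jG(\cdot-a_j)$ with $\|\nabla\eta_1-\nabla\eta\|_{L^1(\mathbb B)}<\theta$.

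For $\delta<\min\{1,T\}$ let $U_\delta$ be the open $\delta$-neighborhood of the half-lines $a_j+[0,\infty)e_3$. The set $\mathbb B\setminus U_\delta$ has connected complement, and $\eta_1$ is harmonic near it. By Walsh's theorem and interior gradient estimates, there is a harmonic polynomial $\tilde\eta$ with $|\nabla\tilde\eta-\nabla\eta_1|<\theta$ at all reachable positions outside $U_{2\delta}$.

We know nothing about $\tilde\eta$ in $U_{2\delta}$. But speeds are less than one, so a trajectory of $\Phi^{\tilde\eta,K}$ that meets $U_{2\delta}$ spends at least the time $\delta$ in $U_{3\delta}$. As $|U_{3\delta}\cap\mathbb B|=O(\delta^2)$ and the momenta are bounded, \eqref{eq:residence} shows that the corresponding initial points have measure $O(\delta)$. For every other $z\in Z$, Gronwall's lemma gives
\[
|\Phi^{\tilde\eta,K}_tz-\Phi_t^{\eta,K}z|\le C\int_0^T|\nabla\tilde\eta-\nabla\eta|(\tilde r(t',z))\,dt',
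\]
where $\tilde r$ is the position under $\Phi^{\tilde\eta,K}$ and $C$ does not depend on $\tilde\eta$. By conservation of volume, the integral of the right-hand side over these $z$ is at most $C\theta$. Choose first $\theta$ and then $\delta$.
\end{proof}

Together the two lemmas give the following.

\begin{proposition}\label{prop:screens}
For every screen system $\Sc$, compact $Z$ and $T,\Lambda,\eps>0$ there is a harmonic polynomial $\eta$ with $d_{Z,T}(\Phi^{\eta,K},\Phi^{\Sc,K})<\eps$ for all $K\in\KK_\Lambda$.
\end{proposition}

\section{Synthesis of prescribed forces}\label{sec:force}

\begin{proof}[Proof of Theorem~\ref{thm:force}(a)]
Multiplication by functions of $x$ and $|p|$ preserves gyroscopic forces, and $F(x,0)=0$. By cutting off and using Gronwall's lemma, we may assume that $F$ has compact support in $\R^3\times(\R^3\setminus\{0\})$. On each sphere $|p|=\text{const}$ the field $F(x,\cdot)$ is tangent and divergence free. Hence $F=p\times\nabla_pH$, where $H$, normalized to have zero spherical means, is smooth with compact support in the same set.

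Choose linearly independent unit vectors $n_1,n_2,n_3$, no two of which are orthogonal. The sets $\PP_{n_i}$ cover $\R^3\setminus\{0\}$. So $H=H_1+H_2+H_3$ with $H_i\in C_c^\infty(\R^3\times\PP_{n_i})$. Put $F_i=p\times\nabla_pH_i$ and $G_i=F_i/(v\cdot n_i)$.

The planes $x\cdot n_i\in h\mathbb Z$ cut space into parallelepipeds. Let $\Sc_h$ consist of those faces that meet the reachable region. To a face with normal $n_i$ and center $x_0$ assign the time $h$ map of $F_i(x_0,\cdot)/|v\cdot n_i|$. This is a law, with Hamiltonian $\operatorname{sgn}(p\cdot n_i)\sqrt{1+|p|^2}\,H_i(x_0,p)$.

Call a crossing of such a face active if $p$ lies in the projection of $\supp H_i$. Then $|p\cdot n_i|\ge c_0>0$, and $p$ changes by $O(h)$. Other crossings have no effect. For small $h$ there are at most three active crossings in a time interval of length $h/2$. Otherwise two of the first four would belong to the same $n_i$, hence to the same plane. This is impossible, because $p$ changes by $O(h)$ between them and $p\cdot n_i$ keeps its sign. So there are $O(1/h)$ active crossings up to time $T$.

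Let $\beta(\tau)=\tau-\lfloor\tau\rfloor$. Along a trajectory of $\Phi^{\Sc_h,K}$ put
\[
\tilde p=p+h\sum_{i=1}^3\beta(r\cdot n_i/h)\,G_i(r,p).
\]
Between crossings, $d\tilde p/dt=K+F+O(h)$. At an active crossing $p$ jumps by $\operatorname{sgn}(p\cdot n_i)\,hG_i+O(h^2)$ and $\beta$ jumps by $-\operatorname{sgn}(p\cdot n_i)$, so $\tilde p$ jumps by $O(h^2)$. At other crossings $\tilde p$ is continuous. Since $\tilde p-p=O(h)$, we get
\[
p(t)=p(0)+\int_0^t(F+K)\,dt'+O(h).
\]
Gronwall's lemma gives $|\Phi_t^{\Sc_h,K}-\Phi_t^{F,K}|\le Ch$ almost everywhere on $Z$, uniformly in $K$. Now apply Proposition~\ref{prop:screens}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:force}(b)]
Take $\Lambda$ so large that all self-forces belong to $\KK_\Lambda$. Let $\eta_k$ be given by part (a) with $Z=\supp f_0$ and $\eps=1/k$, and let $u_k=\eta_k|_\Gamma$. Let $K_k$ be the self-force of the resulting solution, and $K$ that of the target solution. By \eqref{eq:meanvalue}, a trajectory of $\Phi^k$ coincides with that of $\hat\Phi^k=\Phi^{\eta_k,K_k}$ until it leaves $\tilde\Omega$. Put
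\[
e_k(t)=\int\min\{1,|\hat\Phi^k_t-\Phi_t|\}f_0\,dz .
\]
The target beam keeps a positive distance from $\partial\tilde\Omega$, and
\[
|\hat r(t)-r(t)|\le2\int_0^t\min\{1,|\hat p-p|\}\,dt' .
\]
So the fraction of the beam that has left $\tilde\Omega$ by time $t$ is at most $C\int_0^te_k$. By \eqref{eq:dobrushin}, the same bound holds for $\|(K_k-K)(t)\|_\infty$ and for the difference of the fields. By Gronwall's lemma it then holds for $|\Phi_t^{F,K_k}-\Phi_t^{F,K}|$ on $Z$. Finally $d_{Z,T}(\hat\Phi^k,\Phi^{F,K_k})<1/k$ and $f_0\in L^1$. Therefore $e_k(t)\le o(1)+C\int_0^te_k$ uniformly in $t$. Hence $e_k\to0$ uniformly, and all assertions follow.
\end{proof}

\section{Approximation of generalized flows}\label{sec:packing}

We need two classical facts. The first is a consequence of Lyapunov's convexity theorem \cite[Theorem 5.5]{Rudin}. Given finitely many finite non-atomic measures on a set, and numbers $\theta_i\ge0$ with $\sum\theta_i\le1$, there are disjoint subsets of which the $i$-th carries the fraction $\theta_i$ of each of the measures. The second is the following lemma, cf.\ \cite{Katok,BG,KPS}. Its proof is recalled in Appendix~\ref{app:disc}.

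\begin{lemma}\label{lem:disc}
Let $(D_i)$ and $(D_i')$ be two finite families of pairwise disjoint measurable subsets of the unit disc with $|D_i|\le|D'_i|$, and let $\theta>0$. There is a finite composition $\phi$ of flows of smooth Hamiltonians with compact support in the punctured open disc such that $\sum_i|D_i\setminus\phi^{-1}(D_i')|<\theta$.
\end{lemma}

Put $Z_N=\{(x,p):|x|\le N,\ 1/N\le|p|\le N\}$.

\begin{proposition}\label{prop:packing}
Let $\zeta$ be a partial generalized flow, $N\ge1$ and $0<\eps<1/2$. There is a screen system $\Sc$ such that
\begin{equation}\label{eq:lower}
\int\Psi(\Phi^\Sc_{t_0}z,\dots,\Phi^\Sc_{t_m}z)\,dz\ \ge\ \int\Psi(\zeta_{t_0},\dots,\zeta_{t_m})\,dQ-C_N(m+1)\,\eps
\end{equation}
for all $0=t_0\le\dots\le t_m\le N$ and all $\Psi$ with values in $[0,1]$ that are $1$-Lipschitz in each argument and vanish unless the first argument lies in $Z_N$. The constant $C_N$ depends only on $N$.
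\end{proposition}

\begin{proof}
We replace long pieces of paths by polygons and surround these by thin tubes. Tubes may overlap in space, but in each small region they receive disjoint sets of momenta. Screens pass the particles from one such set to the next. The parameters are chosen in the order $L,\tau,\kappa,\rho,\delta$.

\emph{Step 1: polygons.} Let $L=(N+1)/\eps$ and
\[
W_0=\{\omega\in W:|r_0|\le N+L,\ 1/N\le|p_0|\le N\}.
\]
This set has finite measure. Let $g\in C_c(\R^6;\R^6)$ be the identity on $\{|x|\le N+2L,\ |p|\le N\}$. By (G1), (G2) and the continuity of translations in $L^1$,
\[
\int|g(\zeta_h)-g(\zeta_0)|\,dQ=\int_0^1\!\!\int|g(\zeta_{t+h})-g(\zeta_t)|\,dQ\,dt\to0\qquad(h\to0).
\]
So there is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ and
\begin{equation}\label{eq:modulus}
\int_{W_0}|\zeta_t-\zeta_{t'}|\,dQ\le\varpi(|t-t'|),\qquad0\le t,t'\le L .
\end{equation}

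Let $\tau=L/\ell$ with a large integer $\ell$. For $0\le a<\ell$ put $q_a=R_ap_{a\tau}$, where the $R_a$ are fixed rotations close to the identity. By Fubini's theorem they can be chosen so that $q_a+q_{a+1}\ne0$ almost everywhere on $W_0$. Define vertices by
\begin{equation}\label{eq:vertices}
x_{a+1}=x_a+\tau v(q_a),
\end{equation}
starting at $x_0=r_0$. By (G3) and \eqref{eq:modulus},
\[
\int_{W_0}\max_a|x_a-r_{a\tau}|\,dQ\le L\varpi(\tau)+LN\,Q(W_0)\max_a|R_a-I| .
\]
We can therefore fix $\tau\le\eps^2$ with $\varpi(2\tau)\le\eps$, the rotations, a number $\kappa>0$, and a set $W_1\subset W_0$ with $Q(W_0\setminus W_1)\le\eps$, such that on $W_1$ all $|q_a|$ are equal and
\begin{equation}\label{eq:close}
|x_a-r_{a\tau}|\le\eps^2,\qquad|q_a-p_{a\tau}|\le\eps,\qquad|q_a+q_{a+1}|\ge\kappa .
\end{equation}

Let $\YY$ be the compact set of all $\gamma=(x_0,q_0,\dots,q_{\ell-1})$ with $|x_0|\le N+L+1$, $|q_0|=\dots=|q_{\ell-1}|\in[1/N,N]$ and $|q_a+q_{a+1}|\ge\kappa$. Each $\gamma$ defines a polygon by \eqref{eq:vertices}. Let $\xi$ be uniformly distributed in the ball $B_\eps\subset\R^3$, independently of $\omega\in W_1$. Let $\mu$ be the law of the translated polygon $(r_0+\xi,q_0,\dots,q_{\ell-1})$. It is a measure on $\YY$ of mass $Q(W_1)$.

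\emph{Step 2: tubes.} For $\gamma\in\YY$ consider the closed cylinder of radius $\rho$ about the line through $x_a$ and $x_{a+1}$. Cut it by the plane through $x_a$ with normal $q_{a-1}+q_a$ and by the plane through $x_{a+1}$ with normal $q_a+q_{a+1}$, where $q_{-1}=q_0$ and $q_\ell=q_{\ell-1}$. Call the resulting piece $\CC_a(\gamma)$. Take $\rho$ so small that its two end faces are disjoint and $\CC_a\subset B_{2\tau}(x_a)$. By reflection symmetry, the exit face of $\CC_a$ is the entry face of $\CC_{a+1}$. Each piece has volume $V(\gamma)=\pi\rho^2\tau|v(q_0)|$ and lateral area $2V(\gamma)/\rho$, and its end faces have area at most $2\pi N\rho^2/\kappa$.

Partition the shell $1/N\le|p|\le N$ into finitely many cells $\Pi$ of diameter at most $\delta\le\eps$, with positive volume and null boundary. We take them to be products of the intervals of a partition for $|p|$ and the sets of a partition for $p/|p|$. Take $\rho$ and $\delta$ so small that the following holds whenever $q_a\in\Pi$. All momenta in $\Pi$ point inward at the entry face of $\CC_a$ and outward at its exit face. A particle that moves inside $\CC_a$ with momenta in $\Pi$ gets from one face to the other in a time within $\tau/\ell$ of $\tau$. One more condition on $\delta$, involving only the earlier parameters, is imposed in Step 4.

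The \emph{load} of a measure $\nu$ on $\YY$ is
\[
\lambda_\nu(x,\Pi)=\frac1\ell\sum_{a=0}^{\ell-1}\int\frac{\mathbf 1\{x\in\CC_a(\gamma),\ q_a\in\bar\Pi\}}{V(\gamma)}\,d\nu(\gamma).
\]
For fixed $\omega\in W_1$, the probability that the translated piece contains $x$ is at most $V/|B_\eps|$. By \eqref{eq:close} it is zero unless $|x-r_{a\tau}|\le\eps+3\eps^2$. The law of $(r_{a\tau},q_a)$ is dominated by Lebesgue measure. Hence
\[
\lambda_\mu(x,\Pi)\le(1+3\eps)^3\,|\Pi| .
\]
Put $c=(1+3\eps)^{-4}$. Let $\nu=\sum_j\nu_j\delta_{\gamma^j}$ be the image of $c\mu$ under a Borel map $\YY\to\YY$ with finite range that moves all vertices and momenta by at most $\theta\le\eps$. As $\theta\to0$, $\nu$ tends weakly to $c\mu$. The integrand in the load is upper semicontinuous in $(x,\gamma)$ and has compact support. So for small $\theta$,
\begin{equation}\label{eq:load}
\lambda_\nu(x,\Pi)\le|\Pi|\qquad\text{for all }x\text{ and }\Pi .
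\end{equation}
Write $\CC_{j,a}=\CC_a(\gamma^j)$, let $\Pi_{j,a}$ be the cell containing $q_a^j$, and put $m_j=\nu_j/(\ell V(\gamma^j))$.

\emph{Step 3: lanes.} Enclose all pieces in the interior of a cube. Cut the cube into open convex \emph{chambers} by the planes of all end faces and by a fine cubic grid. The faces between adjacent chambers will be the screens. There are finitely many pieces, and they are compact. So if the grid is fine enough, the pieces that meet the closure of a given chamber $O$ have a common point. By \eqref{eq:load}, the sum of $m_j$ over those of them with $\Pi_{j,a}=\Pi$ is at most $|\Pi|$.

Apply Lyapunov's theorem to the set of directions of each cell. For the pieces that meet $\bar O$ we obtain pairwise disjoint sets $P_{O,j,a}\subset\Pi_{j,a}$, each a product of the interval of $\Pi_{j,a}$ and a set of directions. The set $P_{O,j,a}$ carries the fraction $m_j/|\Pi_{j,a}|$ of $\Pi_{j,a}$ with respect to $dp$ and with respect to all measures $(v\cdot n)_\pm\,dp$, where $n$ runs through the normals of the screens. The \emph{lanes}
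\[
\Lambda_{j,a}=\bigcup_O\,(\CC_{j,a}\cap O)\times P_{O,j,a}\subset\R^6
\]
are pairwise disjoint, and $|\Lambda_{j,a}|=\nu_j/\ell$.

\emph{Step 4: laws.} Consider a screen $\Sigma$ and a direction of crossing, from $O$ to $O'$, with normal $n$ pointing to $O'$. For the pieces $\CC_{j,a}$ that meet $\Sigma$ we prescribe a source and a target in two cases.
\begin{itemize}
\item[(i)] $\Sigma$ does not lie in the plane of an end face of $\CC_{j,a}$. The source is $P_{O,j,a}\cap\{p\cdot n>0\}$ and the target is $P_{O',j,a}\cap\{p\cdot n>0\}$.
\item[(ii)] $\Sigma$ lies in the plane of the exit face, $n$ points outward, and $a<\ell-1$. The source is $P_{O,j,a}$ and the target is $P_{O',j,a+1}$.
\end{itemize}
The sources are pairwise disjoint, and so are the targets. A source and its target have the same interval for $|p|$. In case (i) they have the same flux $\int v\cdot n\,dp$. In case (ii) we have $v(q^j_a)\cdot n=v(q^j_{a+1})\cdot n$, so the fluxes differ by at most $2\delta m_j$. We remove directions of at most this flux from the source, so that its flux does not exceed that of the target.

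The projection of $p/|p|$ to $n^\perp$ identifies the hemisphere $p\cdot n>0$ with the unit disc, and flux with a multiple of area. Apply Lemma~\ref{lem:disc} for each interval $I$ of values of $|p|$. Lift each Hamiltonian $h$ on the disc to $\chi(|p|)\,|p|^2h(p^\perp/|p|)$ on the half-space $p\cdot n>0$, where $p^\perp$ is the projection of $p$ and $\chi\in C_c^\infty(\operatorname{int}I)$ equals one on most of $I$. Different intervals and different directions of crossing give disjoint supports. We obtain a law for $\Sigma$ that maps every source into its target, up to a set of arbitrarily small flux. This defines $\Sc$.

A particle in $\Lambda_{j,a}$ stays in this lane, and then passes to $\Lambda_{j,a+1}$ if $a<\ell-1$, unless it \emph{leaks}. A leak is a crossing of the lateral surface of the piece, or a crossing of a screen with a momentum that was removed or is not mapped into its target. On the lateral surface the normal velocity is at most $\delta$. So the total flux $\int|v\cdot n|\,d\varsigma\,dp$ of all leaks is at most
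\[
\sum_j\ell\,m_j\Big(\frac{2V(\gamma^j)}\rho\,\delta+\frac{2\pi N\rho^2}\kappa\,2\delta\Big)\le C(N,\tau,\kappa,\rho)\,Q(W_0)\,\delta ,
\]
plus the arbitrarily small error of the laws. The flow preserves volume, so the set of points that run into a leak by time $N$ has measure at most $N$ times this flux. We choose $\delta$ and the accuracy of the laws so that this measure is at most $\eps$.

\emph{Step 5: comparison.} Call $a$ admissible if $a\tau\le L-N-1$. At least $(1-\eps)\ell$ indices are admissible. Let $a$ be admissible, and let $z\in\Lambda_{j,a}$ not leak by time $N$. By the bound on the transit times, for each $t\le N$ the point $\Phi^\Sc_tz$ lies in the closure of a lane $\Lambda_{j,a+b}$ with $b\geq0$ and $|b\tau-t|\le2\tau$. In particular the end of the tube is not reached.

Let $W^j$ be the set of pairs $(\omega,\xi)$ that give rise to $\gamma^j$. Its measure is $\nu_j/c$. For $(\omega,\xi)\in W^j$, every point of $\Lambda_{j,a+b}$ is within $C\eps$ of $\zeta_{(a+b)\tau}(\omega)$, by \eqref{eq:close} and the choices of $\rho,\delta,\theta$. Here $C$ is an absolute constant. Thus
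\[
|\Phi_t^\Sc z-\zeta_{a\tau+t}(\omega)|\le C\eps+e_{a,t}(\omega),\qquad e_{a,t}=\sum_{b\ge0,\ |b\tau-t|\le2\tau}|\zeta_{(a+b)\tau}-\zeta_{a\tau+t}| .
\]
By \eqref{eq:modulus}, $\int_{W_0}e_{a,t}\,dQ\le5\eps$. Abbreviate $\Psi_a=\Psi(\zeta_{a\tau+t_0},\dots,\zeta_{a\tau+t_m})$. Since $\Psi\ge0$, and $\Psi_a=0$ unless $\zeta_{a\tau}\in Z_N$, we get
\[
\Psi(\Phi^\Sc_{t_0}z,\dots,\Phi^\Sc_{t_m}z)\ge\Psi_a(\omega)-C(m+1)\eps\,\mathbf 1\{\zeta_{a\tau}(\omega)\in Z_N\}-\sum_{i=0}^me_{a,t_i}(\omega).
\]
Average over $W^j$, integrate over $\Lambda_{j,a}$, and sum over all $j$ and all admissible $a$. The leaking points cost at most $\eps$. So the left-hand side of \eqref{eq:lower} is at least
\[
\frac c\ell\sum_{a\text{ admissible}}\int_{W_1}\Psi_a\,dQ-C_N(m+1)\eps .
\]
By (G3), $\Psi_a$ vanishes almost everywhere outside $W_0$. By (G1), its integral over $W$ equals $\int\Psi_0\,dQ$, which is at most $|Z_N|$. Since $Q(W_0\setminus W_1)\le\eps$ and $c(1-\eps)\ge1-C\eps$, the estimate \eqref{eq:lower} follows.
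\end{proof}

\begin{corollary}\label{cor:partial}
For every partial generalized flow $\zeta$ there are harmonic polynomials $\eta_k$ such that \eqref{eq:weak} holds for $\Phi^k=\Phi^{\eta_k}$ whenever $\int f(\zeta_0)\,dQ=\int f\,dz$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:packing} with $N=k$ and with $\eps$ so small that $C_k\eps\le1/k$. By Proposition~\ref{prop:screens}, choose $\eta_k$ with $d_{Z_k,k}(\Phi^{\eta_k},\Phi^{\Sc})\le1/k$. Then the lower limit of the left-hand side of \eqref{eq:weak} is at least the right-hand side, if $\Psi\geq0$ is bounded and Lipschitz and $f\geq0$ is Lipschitz with compact support in $\{p\ne0\}$. This extends to all $0\le f\in L^1$ by density and (G2), and to all bounded continuous $\Psi\ge0$ by monotone approximation. If $\int f(\zeta_0)\,dQ=\int f\,dz$, the same inequality for $\sup\Psi-\Psi$ gives convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
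Sufficiency follows from Corollary~\ref{cor:partial}. Conversely, let $\zeta$ be a weak limit. The choice $\Psi=1$ gives (G2) with equality. The conditions $|p_t|=|p_0|$ and $|r_t-r_0|\le t$ are closed, so they pass to the limit. For a bounded set $A$, expand the square in
\[
\int_{\{\zeta_0\in A\}}\Big|r_t-r_0-\int_0^tv(p_s)\,ds\Big|^2dQ .
\]
This gives time integrals of expressions of the form \eqref{eq:weak} with bounded integrands. By dominated convergence it is the limit of the same quantity for $\Phi^{\eta_k}$, which is zero. This proves (G3). Finally, let $\Psi$ have compact support and be evaluated at the times $t+t_0,\dots,t+t_m$. By (G3), a factor $f$ that equals one on a large ball can be omitted on both sides of \eqref{eq:weak}. The left-hand side is then independent of $t$ by Liouville's theorem. This proves (G1).
\end{proof}

\section{Relaxed beam control and transfer maps}\label{sec:cor}

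\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Given $u$, cut off $\eta$ outside a neighborhood of the closure of $\tilde\Omega$. This yields a generalized flow with the same tracking cost. Hence $\inf\eqref{eq:P}\ge\inf\eqref{eq:LP}$.

Conversely, let $\zeta$ be a generalized flow, and take $\eta_k$ from Theorem~\ref{thm:main}. All paths are $1$-Lipschitz. So \eqref{eq:weak} with $f=f_0$ implies weak convergence of the laws of the paths in $C([0,T];\R^3)$. The functional $\JJ$ is bounded, and it is upper semicontinuous because $\tilde\Omega$ is open and $J_{\rm loss}$ is its maximal value. Thus the upper limit of the tracking costs of $u_k=\eta_k|_\Gamma$ is at most the cost of $\zeta$. Let $\alpha\to0$ for fixed $k$, and then let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Describe a ray by $|p|$ and by its points $y_0,y_1$ in two planes at distance $L$. Then
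\[
\mathfrak m=g(y_1-y_0)\,dy_0\,dy_1\,|v|\,|p|^2\,d|p|,\qquad g(y)=\frac{L^2}{(L^2+|y|^2)^2},
\]
where $\int g=\pi$ and $|\nabla\log g|\le2/L$. The directions occurring in $A_0$ form a compact subset of the open hemisphere. So the $(y_0,|p|)$-marginal of $\mathfrak m|_{A_0}$ is at most $\beta\pi\,dy_0\,|v||p|^2d|p|$, with some $\beta<1$ independent of $L$. Fix $\beta'\in(\beta,1)$. Let $\nu$ be the probability measure with density $g/(\beta'\pi)$ on the appropriate disc centered at the origin.

Let $W=A\times\R^2\times\R$ with $Q=\mathfrak m\otimes\nu\otimes dt'$. The particle $(a,y_1,t')$ moves with the constant speed belonging to $a$. It follows the ray $a$ until it reaches the plane $x_3=0$ at time $t'$. It then moves straight to $(y_1,L)$, then straight to the point of the ray $\sigma(a)$ in the plane $x_3=2L$, and then along that ray. This process satisfies (G1) and (G3).

In each of the four regions, the density of $\zeta_0$ with respect to Lebesgue measure equals the density of the flux with respect to $\mathfrak m$. For $x_3<0$ it is one on the rays of $A$ and zero elsewhere. For $x_3>2L$ it is at most one by the assumption on $\sigma$. For $0<x_3<L$ it is at most
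\[
\frac\beta{\beta'}\,\frac{g(y_1)}{g(y_1-y_0)}\le\frac\beta{\beta'}\,e^{2|y_0|/L}\le1 ,
\]
if $L$ is large in terms of $A_0$. The same bound holds for $L<x_3<2L$, because $y_1$ is independent of $\sigma(a)$ and the image of $\mathfrak m|_A$ is dominated by $\mathfrak m|_{A_0}$. So $\zeta$ is a partial generalized flow.

There is $T$, depending only on $A_0$, such that $\zeta_0\in Z_A$ implies that $\zeta_T$ lies in $\{x_3>2L,\ p_3>0\}$ and $\ray_{2L}\zeta_T=\sigma(\ray_0\zeta_0)$. Apply Corollary~\ref{cor:partial} with $f=\mathbf 1_{Z_A}$. The joint law of $z$ and $\ray_{2L}(\Phi_T^{\eta_k}z)$ converges weakly to a measure carried by the graph of $\sigma\circ\ray_0$, and the first marginal is fixed. By Lusin's theorem this implies convergence in measure.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}

We use a rescaling argument in the manner of \cite{Zalcman}. Suppose that $b_k=\nabla\eta_k$ is not locally bounded in $U$. Then there is a closed ball $\mathbb B\subset U$ such that the maximum over $\mathbb B$ of $|b_k(x)|\dist(x,\partial\mathbb B)$ tends to infinity along a subsequence. Let it be attained at $x_k$, and put $\lambda_k=|b_k(x_k)|$, so that $\lambda_k\to\infty$. The fields $\lambda_k^{-1}b_k(x_k+\cdot/\lambda_k)$ are harmonic, have modulus one at the origin, and are bounded by $2$ on balls that exhaust $\R^3$. By Liouville's theorem for harmonic functions, a subsequence converges locally uniformly to a constant unit vector $e$.

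Choose $p\in U'$ not parallel to $e$, and put $t_k=\pi\sqrt{1+|p|^2}/\lambda_k$. By rescaling, the momentum of $\Phi^{\eta_k}_{t_k}(x_k,p)$ tends to the image of $p$ under the rotation by $\pi$ about $e$. But $t_k\to0$, so uniform convergence to $\Phi^F$ forces it to tend to $p$. This is a contradiction.

Hence a subsequence of $b_k$ converges locally uniformly in $U$, with all derivatives, to a field $b$ without divergence and curl. Passing to the limit in the equations of motion gives $F=v\times b$ on $U\times U'$. \qed

\section{Proof of Lemma \ref{lem:disc}}\label{app:disc}

Up to sets of small area, we may assume that all $D_i$ and $D_i'$ are unions of squares of a fine grid, and that $D'_i$ has at least as many squares as $D_i$. We may also assume that these squares belong to an edge-connected family of closed squares inside the punctured disc. Some permutation of this family maps each $D_i$ into $D_i'$, and it is a product of transpositions of adjacent squares. So it suffices to exchange two adjacent squares, up to an arbitrarily small area, by a flow supported in their union.

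Place the origin at the center of this rectangle. Let $\|\cdot\|$ be a norm, smooth away from the origin, whose unit ball lies in the rectangle and fills most of it. The Hamiltonian flow of $\|\cdot\|^2$ commutes with dilations and with $-\mathrm{id}$. So all its nontrivial orbits have the same period, and after half a period the flow is $-\mathrm{id}$. Replace the Hamiltonian by $\chi(\|\cdot\|^2)$, where $\chi$ is constant near $0$, vanishes near $[1,\infty)$, and has slope one on most of $[0,1]$. This gives the required flow. \qed

\end{document}
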